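\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}

\title{Necessary optimality conditions for nonsmooth control systems of higher index with affinely entering algebraic variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

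\noindent{\bf Abstract.}
Li and Ye proved a maximum principle for problems with Lipschitz mixed constraints under the weak basic constraint qualification (WBCQ) and calmness. These hypotheses exclude algebraic equations that restrict the state alone. We extend their theorem to systems that also contain such an equation, $h(x)=0$, enforced by an unconstrained algebraic variable $y$ that appears only through a term $G(x)y$ in the dynamics. Both $h$ and $G$ are merely locally Lipschitz, so index reduction by differentiation is not available. We assume that the optimal control is bounded, that the mixed constraints satisfy WBCQ and calmness on the essential range of the optimal process, and that along the optimal trajectory $AG$ is nonsingular for every $A$ in the generalized Jacobian of $h$. Local optimality is understood with no restriction on $y$. We obtain nontrivial multipliers with a Lipschitz adjoint arc, an Euler inclusion, and the Weierstrass condition at those controls within the given radius where the mixed constraints are qualified. Systems of this type and of any index are covered if their hidden constraints are $C^1$ except for the last ones, which need only be Lipschitz. Examples show that the classical form of the adjoint equation can fail for Lipschitz $h$, that the generalized Jacobian cannot be replaced by limiting subgradients, and that a cost nonlinear in $y$ cannot be admitted.

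\medskip
\noindent{\bf Key Words} Maximum principle, Differential algebraic equations, Higher index, Mixed constraints, Generalized Jacobian, Calmness

\medskip
\noindent{\bf AMS subject classification: 49K15, 49K21, 49J52, 34A09}

\section{Introduction}

A control system on a time interval $[t_0,t_1]$ is often subject to algebraic equations in which only the state appears. The standard model is the semi-explicit differential algebraic equation (DAE)
\begin{equation}\label{dae}
\dot x=\phi(x,u)+G(x)y,\qquad 0=h(x).
\end{equation}
The algebraic variable $y$ is a reaction force, a pressure or a current, and it keeps the state on the zero set of $h$. If $h$ is smooth and $\nabla h\,G$ is nonsingular, then \eqref{dae} has index two. The constrained mechanical system
\begin{equation}\label{mech}
\dot q=v,\qquad \dot v=a(q,v,u)+\nabla c(q)^Ty,\qquad 0=c(q)
\end{equation}
has index three. It contains a system of the form \eqref{dae}, with the hidden constraint $h(q,v)=\nabla c(q)v$.

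This paper concerns the optimal control problem
\[
(P)\qquad
\begin{array}{rl}
\min & J(x,u):=\displaystyle\int_{t_0}^{t_1}F(x(t),u(t))\,dt+f(x(t_0),x(t_1))\\[3mm]
\text{s.t.} & \dot x(t)=\phi(x(t),u(t))+G(x(t))y(t)\quad\text{a.e.},\\
& \Phi(x(t),u(t))\in\Omega,\quad u(t)\in U\quad\text{a.e.},\\
& h(x(t))=0,\quad g(x(t))=0\quad\text{for all }t,\\
& (x(t_0),x(t_1))\in S.
\end{array}
\]
Here $x\in\R^n$, $u\in\R^{n_u}$ and $y\in\R^m$, and $G$, $h$, $g$ take values in $\R^{n\times m}$, $\R^m$, $\R^l$. Throughout, $F,f,\phi,\Phi,G,h$ are locally Lipschitz, $g$ is $C^1$, and $U,\Omega,S$ are closed. The map $g$ collects constraints that the motion preserves automatically once the others hold, such as $c(q)=0$ in \eqref{mech}. We allow $m=0$ and $l=0$.

For $m=l=0$, problem $(P)$ is the problem with mixed constraints. Clarke and de Pinho \cite{cp} treated it under a calibrated constraint qualification. Li and Ye \cite[Theorem 3.1]{ly}, building on \cite{ly16}, needed only the weak basic constraint qualification (WBCQ) and calmness on a compact tube around the optimal process. They applied this result to implicit systems and DAEs, which had been studied in the nonsmooth setting in \cite{dl,pv}. Their hypotheses allow singular Jacobians. However, they force the constraints to be solvable for the control at every nearby state. They therefore fail for \eqref{dae} and \eqref{mech} with control $(u,y)$; see Proposition \ref{fail}.

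Necessary conditions for higher index DAEs and for equality state constraints are known for smooth data \cite{ak,gerdts,km,rv}. They rest on differentiating the constraint, which for \eqref{dae} gives $\nabla h(x)(\phi(x,u)+G(x)y)=0$. Even the nonsmooth theory applies to this equation only when it is Lipschitz in $x$, which in general requires $h\in C^{1,1}$. This excludes piecewise linear characteristics in \eqref{dae}, and tracks made of segments and circular arcs in \eqref{mech}. The results on nonregular mixed constraints in \cite{bc,do} concern a smooth inequality and have measures or charges as multipliers.

Our aim is a maximum principle for $(P)$ that requires no differentiability of $h$ or $G$. A process $(x,u,y)$ is admissible if $x$ is absolutely continuous, $u$ and $y$ are measurable, and all constraints hold. Let $R:[t_0,t_1]\to(0,+\infty]$ be measurable. An admissible process $(x_*,u_*,y_*)$ is a \emph{local minimum of radius $R(\cdot)$} if, for some $\varepsilon>0$, it minimizes $J$ among admissible processes with
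\begin{equation}\label{loc}
\|x-x_*\|_\infty\le\varepsilon,\qquad |u(t)-u_*(t)|\le R(t)\ \text{a.e.},\qquad
\|\phi(x,u)-\phi(x_*,u_*)\|_1\le\varepsilon .
\end{equation}
For $m=0$ this is the notion used in \cite{cp,ly}. Every strong local minimum qualifies with $R\equiv\infty$. We put no bound on $y-y_*$, because $y$ depends discontinuously on the state at a kink of $h$.

The main result, Theorem \ref{main}, assumes that $u_*$ is bounded and that $\inf R>0$. It asks for WBCQ and calmness only for the constraints $\Phi\in\Omega$, $u\in U$, and only on the essential range of $(x_*,u_*)$. For $g$ it asks for the invariance mentioned above. For $h$ it asks that $AG(x_*(t))$ be nonsingular whenever $A$ belongs to the generalized Jacobian of $h$ at $x_*(t)$. The case $m=l=0$ contains \cite[Theorem 3.1]{ly}. The contribution is the case $m\ge1$, where the theorem needs one derivative less than index reduction does. We know of no earlier maximum principle for \eqref{dae} with nondifferentiable $h$. The adjoint inclusion has a feature without smooth counterpart: it averages over several values of the algebraic variable whose mean is $y_*(t)$. Example \ref{ex1} shows that $y_*(t)$ cannot be used in their place.

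The proof uses several known ideas. We smooth the data, as Warga does \cite{warga}, and we use Ekeland's principle with a penalty, as in \cite{clarke,vinter}. The smoothed systems are ordinary differential equations whose Lipschitz constants may blow up, and two estimates compensate for this. The first controls the trajectories by an integration by parts of the kind introduced by Goh \cite{goh}. The second controls the adjoint arcs through the classical change of multipliers between the differentiated and the undifferentiated form of a state constraint. A similar gain of one derivative, without controls, appears in Lange's theorem that $C^{1,1}$ submanifolds have Lipschitz geodesic flows \cite{lange}. The idea of asserting the Weierstrass condition at regular controls only is taken from \cite{akp,ioffe}.

Section 2 collects the tools. Section 3 states the main theorem and its explicit multiplier form. Sections 4 and 5 apply it to implicit systems and to semi-explicit DAEs of arbitrary index. Section 6 examines the hypotheses. The main theorem is proved in the Appendix.

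\section{Background in variational analysis}

We write $\bar B$ for the closed unit ball, $\bar B(x,r)=x+r\bar B$, $d_C=d(\cdot,C)$ for the distance to $C$, and $\rge A$ for the range of a matrix $A$. The limiting subdifferential and normal cone are $\partial$ and $N_C$. Clarke's generalized gradient or Jacobian is $\partial^C$. We use the standard calculus of \cite{clarke,rw}, including the following facts for a locally Lipschitz map $\psi$ and a closed set $C$.
\begin{itemize}
\item The map $\partial^C\psi$ is upper semicontinuous with compact convex values, and $\partial\langle\mu,\psi\rangle(x)\subseteq\partial^C\psi(x)^T\mu$.
\item (Mean value theorem.) $\psi(x)-\psi(x')=A(x-x')$ for some $A\in\co\partial^C\psi([x,x'])$.
\item If $\psi(\bar x)=0$ and all matrices in $\partial^C\psi(\bar x)$ have full row rank, then there is $\kappa$ with $d(x,\psi^{-1}(0))\le\kappa|\psi(x)|$ near $\bar x$. Moreover, every element of $N_{\psi^{-1}(0)}(\bar x)$ has the form $A^T\nu$ with $A\in\partial^C\psi(\bar x)$.
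\item $\partial d_C(z)\subseteq N_C(z)$ if $z\in C$, and $\partial d_C(z)$ consists of unit vectors if $z\notin C$.
\end{itemize}

Put
\[
M(\Theta):=\{(x,u)\in\R^n\times U:\Phi(x,u)+\Theta\in\Omega\},\quad
\Sigma:=M(0),\quad \Sigma(x):=\{u:(x,u)\in\Sigma\}.
\]

\begin{defn}
Let $z=(x,u)\in\Sigma$.
\begin{itemize}
\item $M$ is \emph{calm} at $(0,z)$ if there are $\kappa\ge0$ and a neighborhood $O$ of $z$ with $M(\Theta)\cap O\subseteq\Sigma+\kappa|\Theta|\bar B$ for all small $\Theta$.
\item (\cite{ly16}) The \emph{WBCQ} holds at $z$ if $\lambda\in N_\Omega(\Phi(z))$ and $(\alpha,0)\in\partial\langle\lambda,\Phi\rangle(z)+\{0\}\times N_U(u)$ imply $\alpha=0$.
\item The point $z$ is \emph{regular} if $(\alpha,0)\in N_\Sigma(z)$ implies $\alpha=0$.
\end{itemize}
\end{defn}

The next proposition is standard. We include the short proof.

\begin{proposition}\label{reg}
{\rm(a)} If $M$ is calm at $(0,z)$, where $z=(x,u)$, then
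\begin{equation}\label{normal}
N_\Sigma(z)\subseteq\bigcup_{\lambda\in N_\Omega(\Phi(z))}\partial\langle\lambda,\Phi\rangle(z)+\{0\}\times N_U(u).
\end{equation}
Hence WBCQ and calmness together imply regularity.

{\rm(b)} The regular points form a relatively open subset of $\Sigma$. If $Q$ is a compact set of regular points, there is $\kappa\ge1$ such that $|\alpha|\le\kappa|\beta|$ for all $z\in Q$ and $(\alpha,\beta)\in N_\Sigma(z)$, and
\begin{equation}\label{eb}
d(u,\Sigma(x))\le\kappa\,d_\Sigma(x,u)\quad\text{for all $(x,u)$ in a neighborhood of $Q$.}
\end{equation}
\end{proposition}

\begin{proof}
(a) Calmness gives $d_\Sigma\le\kappa\,d_\Omega\circ\Phi$ on $\R^n\times U$ near $z$. A Fr\'echet normal $\zeta$ to $\Sigma$ at a nearby point is a Fr\'echet subgradient of $|\zeta|d_\Sigma$. It is therefore one of the sum of $\kappa|\zeta|\,d_\Omega\circ\Phi$ and the indicator function of $\R^n\times U$. The sum and chain rules represent $\zeta$ as in \eqref{normal}, at that point, with $|\lambda|\le\kappa|\zeta|$. Now pass to the limit.

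(b) Openness and the bound on $\alpha$ hold because $N_\Sigma$ is cone-valued with closed graph. By the Mordukhovich criterion \cite[Theorem 9.40]{rw}, a point is regular exactly when $\Sigma(\cdot)$ has the Aubin property there, say with constant $\kappa'$. Let $(x,u)$ be close to such a point and let $(x',u')$ be a nearest point of $\Sigma$. Then $d(u,\Sigma(x))\le|u-u'|+\kappa'|x-x'|\le(1+\kappa')d_\Sigma(x,u)$. A finite covering of $Q$ gives \eqref{eb}.
\end{proof}

The only result from control theory that we use is the extended Euler--Lagrange condition for Lipschitz differential inclusions.

\begin{proposition}[{see \cite[Theorem 7.4.1]{vinter}}]\label{EL}
Let $\bar z$ be a $W^{1,1}$ local minimizer of $f_0(z(t_0),z(t_1))$ subject to $\dot z\in\Gamma(t,z)$ a.e.\ and $z(t_0)\in C$, where $f_0$ is locally Lipschitz and $C$ is closed. Suppose that, in a tube around $\bar z$, the map $\Gamma$ has nonempty compact values, is measurable in $t$, and is Lipschitz in $z$ uniformly in $t$. Then there is an absolutely continuous $q$ with
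\[
(q(t_0),-q(t_1))\in\partial f_0(\bar z(t_0),\bar z(t_1))+N_C(\bar z(t_0))\times\{0\}
\]
and, almost everywhere,
\[
\dot q\in\co\{\beta:(\beta,q)\in N_{\operatorname{gph}\Gamma(t,\cdot)}(\bar z,\dot{\bar z})\},\qquad
\langle q,\dot{\bar z}\rangle=\max_{v\in\Gamma(t,\bar z)}\langle q,v\rangle .
\]
\end{proposition}

The following is an immediate consequence of Mazur's lemma.

\begin{proposition}\label{mazur}
If $z_k\to z$ weakly$^*$ in $L^\infty$, the sets $C(t)$ are closed and convex, and $d(z_k(t),C(t))\to0$ a.e., then $z(t)\in C(t)$ a.e.
\end{proposition}

\section{Optimal control problems with mixed and algebraic constraints}

Let $(x_*,u_*,y_*)$ be admissible for $(P)$. Let $D$ be the essential range of $(x_*,u_*)$, that is, the smallest closed set containing $(x_*(t),u_*(t))$ for almost every $t$. Put
\[
X:=\{x:h(x)=0,\ g(x)=0\},\qquad S_X:=S\cap(X\times X).
\]
We use the following hypotheses.
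\begin{itemize}
\item[(H1)] $u_*$ is essentially bounded and every point of $D$ is regular. By Proposition \ref{reg}, WBCQ and calmness at the points of $D$ suffice for the latter.
\item[(H2)] $AG(x_*(t))$ is nonsingular for all $t\in[t_0,t_1]$ and all $A\in\partial^Ch(x_*(t))$.
\item[(H3)] $\nabla g\,G\equiv0$, and there is a constant matrix $\Lambda$ such that $\nabla g(x)\phi(x,u)=\Lambda g(x)$ whenever $(x,u)\in\Sigma$ and $h(x)=0$.
\end{itemize}
Hypothesis (H2) is void if $m=0$, and (H3) is void if $l=0$.

Let $G_1,\dots,G_m$ be the columns of $G$. We write the elements of the joint generalized Jacobian $\partial^C(h,G)(x)$ of $(h,G_1,\dots,G_m)$ as $(A,B_1,\dots,B_m)$. For $(x,u)\in\Sigma$, $p\in\R^n$ and $\lambda_0\ge0$ define
\[
\cA(x,u,p,\lambda_0):=\{\alpha:(\alpha,0)\in\partial\{\lambda_0F-\langle p,\phi\rangle\}(x,u)+N_\Sigma(x,u)\}.
\]
Let $\cE(x,u,p,\lambda_0)$ be the set of pairs $(y,w)\in\R^m\times\R^n$ for which there are $\alpha\in\cA(x,u,p,\lambda_0)$, $(A,B_1,\dots,B_m)\in\partial^C(h,G)(x)$ and $\mu\in\R^m$ such that, with $v:=\phi(x,u)+G(x)y$,
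\begin{align}
&w=\alpha-\sum_{i=1}^my_iB_i^Tp+A^T\mu,\label{Ea}\\
&Av=0,\label{Eb}\\
&\langle w,G_i(x)\rangle+\langle p,B_iv\rangle=0,\qquad i=1,\dots,m.\label{Ec}
\end{align}
With $w$ in the role of $\dot p$, equation \eqref{Ea} is the adjoint equation for the undifferentiated constraint. Equations \eqref{Eb} and \eqref{Ec} are the formal time derivatives of $h(x)=0$ and $G(x)^Tp=0$. They determine $y$ and $\mu$.

\begin{lemma}\label{bound}
Under {\rm(H1)} and {\rm(H2)} there is $C_0$ such that, for $(x,u)\in D$, the quantities in the definition of $\cE$ satisfy
\[
|y|\le C_0,\qquad |\alpha|+|\mu|+|w|\le C_0(|p|+\lambda_0).
\]
The maps $\cA$ and $\cE$ have closed graphs over $D\times\R^n\times[0,\infty)$.
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $F$ and $\phi$ near $D$. If $\alpha\in\cA$, then $(\alpha-a_1,-a_2)\in N_\Sigma(x,u)$ for some $|(a_1,a_2)|\le L(|p|+\lambda_0)$, so Proposition \ref{reg}(b) bounds $\alpha$. The matrices $AG(x)$ range over a compact set of nonsingular matrices. Hence \eqref{Eb} bounds $y$, and then \eqref{Ea} and \eqref{Ec} bound $\mu$ and $w$. Closedness follows from these bounds, the closed graphs of $\partial$, $\partial^C$ and $N_\Sigma$, and the inclusion
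\begin{equation}\label{pert}
\partial\{\lambda_0'F-\langle p',\phi\rangle\}\subseteq\partial\{\lambda_0F-\langle p,\phi\rangle\}+L(|\lambda_0'-\lambda_0|+|p'-p|)\bar B,
\end{equation}
which holds near $D$ by the sum rule.
\end{proof}

We can now state the main result. Its proof occupies the Appendix.

\begin{thm}\label{main}
Let $(x_*,u_*,y_*)$ be a local minimum of radius $R(\cdot)$ for $(P)$, with $\inf R>0$, and assume {\rm(H1)--(H3)}. Then there are a Lipschitz arc $p$ and $\lambda_0\in\{0,1\}$ with the following properties.
\begin{itemize}
\item[\rm(i)] Nontriviality: $(\lambda_0,p(t))\ne0$ for all $t$.
\item[\rm(ii)] Orthogonality: $G(x_*(t))^Tp(t)=0$ for all $t$, and $\nabla g(x_*(t_1))p(t_1)=0$.
\item[\rm(iii)] Transversality:
\[
(p(t_0),-p(t_1))\in\lambda_0\partial f(x_*(t_0),x_*(t_1))+N_{S_X}(x_*(t_0),x_*(t_1)).
\]
\item[\rm(iv)] Euler inclusion: $(y_*(t),\dot p(t))\in\co\cE(x_*(t),u_*(t),p(t),\lambda_0)$ a.e.
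\item[\rm(v)] Weierstrass condition: for almost every $t$, if $(x_*(t),u)$ is a regular point of $\Sigma$ and $|u-u_*(t)|<R(t)$, then
\[
\langle p(t),\phi(x_*(t),u)\rangle-\lambda_0F(x_*(t),u)\le
\langle p(t),\phi(x_*(t),u_*(t))\rangle-\lambda_0F(x_*(t),u_*(t)).
\]
\end{itemize}
If $S=S_0\times\R^n$, and either $l=0$ or $\nabla g(x_*(t_1))$ has full row rank, then $\lambda_0=1$.
\end{thm}

Condition (ii) prevents the degeneracy that is typical of equality state constraints, in which $p$ is merely a combination of constraint gradients. Indeed, at the point $x_*(t_1)$ and for $A\in\partial^Ch(x_*(t_1))$, hypotheses (H2) and (H3) give
\begin{equation}\label{nondeg}
\zeta=A^T\nu+\nabla g^T\nu',\quad G^T\zeta=0,\quad\nabla g\,\zeta=0
\quad\Longrightarrow\quad\nu=0,\ \zeta=0.
\end{equation}

Let us check that Theorem \ref{main} contains \cite[Theorem 3.1]{ly}. There $m=l=0$, the closure of
\[
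\{(t,x,u):t\in[t_0,t_1],\ (x,u)\in\Sigma,\ |x-x_*(t)|\le\varepsilon,\ |u-u_*(t)|\le R(t)\}
\]
is assumed compact, and WBCQ and calmness are assumed at all of its points. So (H1) holds, and (v) covers every $u\in\Sigma(x_*(t))$ with $|u-u_*(t)|<R(t)$. Condition (iv) reads $\dot p\in\co\cA$. By \eqref{normal} it implies, at $(x_*(t),u_*(t))$,
\[
(\dot p,0)\in\partial^C\{\lambda_0F-\langle p,\phi\rangle\}+\{0\}\times\co N_U+\co\{\partial\langle\lambda,\Phi\rangle:\lambda\in N_\Omega(\Phi)\},
\]
and hence the Euler inclusion of \cite{ly}.

The averaging over $y$ disappears for many functions $h$. A locally Lipschitz semialgebraic function $\psi$ and an absolutely continuous curve $x$ satisfy, for almost every $t$,
\begin{equation}\label{chain}
\frac{d}{dt}\psi(x(t))=\langle\zeta,\dot x(t)\rangle\quad\text{for all }\zeta\in\partial^C\psi(x(t));
\end{equation}
see \cite[Theorem 5.8]{ddkl}. Thus, if $h$ is semialgebraic, \eqref{Eb} and (H2) force $y=y_*(t)$ a.e. In the next theorem there is also a single multiplier $\mu$. It applies in particular when $h$ is $C^1$.

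\begin{thm}\label{explicit}
In the setting of Theorem \ref{main}, suppose that $\partial^Ch(x_*(t))$ is a singleton $\{A(t)\}$ for almost every $t$. Then there is a measurable $\mu$ such that, almost everywhere, $|\mu(t)|\le C_0(|p(t)|+\lambda_0)$ and
\begin{equation}\label{expl}
\dot p(t)\in\co\cA(x_*(t),u_*(t),p(t),\lambda_0)-\partial^C\langle p(t),G(\cdot)y_*(t)\rangle(x_*(t))+A(t)^T\mu(t).
\end{equation}
\end{thm}

\begin{proof}
For almost every $t$, the map $h$ is differentiable at $x_*(t)$ and $A(t)\dot x_*(t)=0$. By (H2) and \eqref{Eb}, every $(y,w)\in\cE$ has $y=y_*(t)$. Also $\sum_iy_iB_i^Tp\in\partial^C\langle p,G(\cdot)y\rangle(x_*(t))$, which is a convex set. Taking convex combinations in \eqref{Ea} and using Lemma \ref{bound}, we obtain \eqref{expl} and the bound for some $\mu$. By the closed graph properties, the set of such pairs $(t,\mu)$ is Lebesgue--Borel measurable with closed sections. It therefore has a measurable selection.
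\end{proof}

\section{Optimal control problems with implicit control systems}

Let $E$ be a constant $(n-m)\times n$ matrix and consider
\[
(P_{ICS})\qquad
\begin{array}{rl}
\min & \displaystyle\int_{t_0}^{t_1}F(x,u,E\dot x)\,dt+f(x(t_0),x(t_1))\\[3mm]
\text{s.t.} & \varphi(x,u,E\dot x)\in K_\varphi,\quad u\in U\quad\text{a.e.},\\
& h(x)=0,\quad (x(t_0),x(t_1))\in S,
\end{array}
\]
with locally Lipschitz functions and closed sets. Here $X=h^{-1}(0)$. The problem of \cite[Section 4]{ly} is the case $m=0$, $E=I$. Call $(x,u,v)$ \emph{qualified} if it satisfies the system $\varphi(x,u,v)\in K_\varphi$, $u\in U$, and if WBCQ and calmness hold there for this system with control $(u,v)$.

\begin{thm}\label{ics}
Let $\inf R>0$, let $(x_*,u_*)$ be admissible for $(P_{ICS})$, and put $v_*:=E\dot x_*$. Suppose that, for some $\varepsilon>0$, this pair is optimal among admissible pairs with
\[
\|x-x_*\|_\infty\le\varepsilon,\qquad|(u,E\dot x)-(u_*,v_*)|\le R\ \text{a.e.},\qquad\|E\dot x-v_*\|_1\le\varepsilon.
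\]
Assume that the essential range of $(x_*,u_*,v_*)$ is bounded and consists of qualified points, and that $\binom{E}{A}$ is nonsingular for all $t$ and all $A\in\partial^Ch(x_*(t))$. Then there are a Lipschitz arc $\pi$ in $\R^{n-m}$ and $\lambda_0\in\{0,1\}$ with $(\lambda_0,\pi(t))\ne0$ for all $t$, such that $p=E^T\pi$ satisfies {\rm(iii)} and the following hold for almost every $t$.

The vector $\dot\pi(t)$ is a convex combination of vectors $\omega$, each of which satisfies
\[
(E^T\omega-A^T\mu,\,0,\,\pi(t))\in\lambda_0\partial F+\partial\langle\lambda,\varphi\rangle+\{0\}\times N_U\times\{0\}
\]
for some $\lambda\in N_{K_\varphi}(\varphi)$, $A\in\partial^Ch$ and $\mu\in\R^m$, all data being evaluated at $(x_*(t),u_*(t),v_*(t))$. Moreover,
\[
\langle\pi(t),v\rangle-\lambda_0F(x_*(t),u,v)\le\langle\pi(t),v_*(t)\rangle-\lambda_0F(x_*(t),u_*(t),v_*(t))
\]
whenever $(x_*(t),u,v)$ is qualified and $|(u,v)-(u_*(t),v_*(t))|<R(t)$.

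If $S=S_0\times\R^n$, then $\lambda_0=1$.
\end{thm}

\begin{proof}
The matrix $E$ has full row rank. Let $E^+$ be a right inverse, and let the columns of a constant matrix $G$ form a basis of $\ker E$. Then $E\dot x=v$ if and only if $\dot x=E^+v+Gy$ for some $y$. This turns $(P_{ICS})$ into a problem $(P)$ with control $(u,v)$ and $l=0$, and (H1) and (H2) hold. Apply Theorem \ref{main}. By (ii), $p=E^T\pi$ for a Lipschitz $\pi$, and $\langle p,E^+v\rangle=\langle\pi,v\rangle$. Since $B_i=0$, equation \eqref{Ec} says that $w=E^T\omega$ for some $\omega$. The assertions follow from \eqref{Ea}, \eqref{normal} and (v).
\end{proof}

\section{Optimal control of semi-explicit DAEs}

Let $(P_{seDAE})$ be problem $(P)$ with the equations $h=0$ and $g=0$ replaced by $c(x)=0$, where $c=(c_1,\dots,c_m)$. Assume that there are integers $r_i\ge0$ and functions $c_i^0=c_i,c_i^1,\dots,c_i^{r_i}$, the hidden constraints, with the following properties. The last function $c_i^{r_i}$ is locally Lipschitz. For $j<r_i$, the function $c_i^j$ is $C^1$ and
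\begin{equation}\label{hidden}
\nabla c_i^j(x)G(x)=0,\qquad\nabla c_i^j(x)\phi(x,u)=c_i^{j+1}(x)\qquad\text{for all }(x,u).
\end{equation}
Put
\begin{equation}\label{hg}
h:=(c_i^{r_i})_{1\le i\le m},\qquad g:=(c_i^j)_{1\le i\le m,\ 0\le j<r_i}.
\end{equation}
For smooth data satisfying (H2), the DAE has index $2+\max_ir_i$.

\begin{thm}\label{se}
Let $(x_*,u_*,y_*)$ be a local minimum of radius $R(\cdot)$ for $(P_{seDAE})$, with $\inf R>0$. Assume \eqref{hidden}, and assume {\rm(H1)} and {\rm(H2)} with $h$ and $g$ given by \eqref{hg}. Then all conclusions of Theorem \ref{main} hold.
\end{thm}

\begin{proof}
Along an admissible process, $\frac{d}{dt}c_i^j(x(t))=c_i^{j+1}(x(t))$ a.e. By induction and continuity, all $c_i^j(x(\cdot))$ vanish identically. So $(P_{seDAE})$ and $(P)$ have the same admissible processes. For $j<r_i$, the function $c_i^{j+1}$ is a component of $g$ or of $h$. Hence \eqref{hidden} gives (H3) with a shift matrix $\Lambda$.
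\end{proof}

\begin{corollary}
Consider $(P_{seDAE})$ for the mechanical system \eqref{mech}, with $u\in U$ and no mixed constraint. Let $a$ and $\nabla c$ be locally Lipschitz. Let $(q_*,v_*,u_*,y_*)$ be a local minimum of radius $R(\cdot)$, with $\inf R>0$. Suppose that $u_*$ is essentially bounded and that $\nabla c(q_*(t))$ has full row rank for all $t$. Then the conclusions of Theorem \ref{main} hold, and {\rm(v)} covers all $u\in U$ with $|u-u_*(t)|<R(t)$. If $c$ is also semialgebraic, then \eqref{expl} holds with
\[
A(t)=\Big(\frac{d}{dt}\nabla c(q_*(t)),\ \nabla c(q_*(t))\Big).
\]
\end{corollary}

\begin{proof}
Every point of $\Sigma=\R^n\times U$ is regular. We have $r_i=1$ and $h(q,v)=\nabla c(q)v$. Write
\[
h_i(q',v')=\langle\nabla c_i(q'),v\rangle+\langle\nabla c_i(q'),v'-v\rangle.
\]
The last term is strictly differentiable at $(q,v)$. Hence the $i$th row of any $A\in\partial^Ch(q,v)$ is $(H_iv,\nabla c_i(q))$, where $H_i\in\partial^C(\nabla c_i)(q)$ is a symmetric matrix. So $AG=\nabla c\,\nabla c^T$, hypothesis (H2) holds, and Theorem \ref{se} applies. If $c$ is semialgebraic, then for almost every $t$, \eqref{chain} gives $H_iv_*(t)=\frac{d}{dt}\nabla c_i(q_*(t))$ for every such $H_i$. Theorem \ref{explicit} then applies.
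\end{proof}

\section{Discussion of constraint qualifications}

Problem $(P)$ is itself a problem with mixed constraints in the sense of \cite{ly}. Its control is $(u,y)$ and its constraint set is
\[
\Sigma':=\{(x,u,y):(x,u)\in\Sigma,\ x\in X\}.
\]
For $m\ge1$ the hypotheses of \cite{ly} never hold for it in the situation of Theorem \ref{main}.

\begin{proposition}\label{fail}
If $m\ge1$ and {\rm(H2)} holds, then no point $(x_*(t),u,y)\in\Sigma'$ is regular for $\Sigma'$. Consequently no description of $\Sigma'$ by Lipschitz constraints satisfies WBCQ and calmness at such a point.
\end{proposition}

\begin{proof}
At a regular point, \eqref{eb} would make $\Sigma'(x)$ nonempty for all $x$ near $x_*(t)$. Then $h$ would vanish near $x_*(t)$, contrary to (H2). The second claim follows from Proposition \ref{reg}(a).
\end{proof}

The following three examples mark the limits of Theorem \ref{main}. In all of them $l=0$ and $R\equiv\infty$, and there is no mixed constraint. We identify $\mathbb C$ with $\R^2$.

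\begin{example}[The averaging over $y$ is needed]\label{ex1}
The smooth theory suggests putting $y=y_*(t)$ in \eqref{Ea} and \eqref{Ec}. The resulting statement is false, even if \eqref{Eb} is dropped.

Let $\chi(r)=\sqrt r\cos(\frac\pi2\log_2r)$ on $[\frac12,2]$, and let $\chi=0$ elsewhere on $\R$. Define $\psi=(\psi_0,\psi_1):\R^2\to\mathbb C^2$ by
\[
\psi_j(\tau,s)=\sum_{k\in2\mathbb Z+j}2^{-k}\chi(2^ks)\,e^{\ii2^k\tau}.
\]
The terms of each sum have a common Lipschitz constant, and at most one of them is nonzero at any point. So $\psi$ is Lipschitz. Take the state $x=(\tau,s,b,z)\in\R^2\times\mathbb C^2\times\R$ and $y\in\mathbb C^2$. Minimize $z(1)-\frac12\int_0^1s\,dt$ subject to $x(0)=0$ and
\[
\dot\tau=1,\quad\dot s=u\in[0,1],\quad\dot b=y,\quad\dot z=\im(\bar b_0y_0+\bar b_1y_1),\quad0=b-\psi(\tau,s).
\]
Here $AG=I$ for all $A\in\partial^Ch$, so (H1)--(H3) hold. If $b_j=re^{\ii2^kt}$ with $r$ real, then $\im(\bar b_j\dot b_j)=2^kr^2$. Thus every admissible process satisfies
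\[
\dot z=\sum_{k\in\mathbb Z}2^{-k}\chi(2^ks)^2=s,
\]
by the identity $\cos^2+\sin^2=1$. The cost equals $\frac12\int_0^1 s\,dt\ge0$. Hence $u_*=0$, $y_*=0$, $x_*(t)=(t,0,0,0)$ is a global minimum.

Suppose that the modified conditions hold. By (ii), $p_b=0$. By (iii), $-p(1)=(0,0,0,\lambda_0)+A^T\nu$, and the $b$-component gives $\nu=0$. So $\lambda_0=1$ by (i), and $p_s(1)=0$. With $y=0$ we have $v=(1,0,0,0)$ and $B_iv=0$. Then \eqref{Ea} and \eqref{Ec} give $\mu=w_b=0$ and $w_s=-\frac12$. Therefore $p_s(t)=(1-t)/2$, whereas (v) requires $p_s\le0$.
\end{example}

\begin{example}[The generalized Jacobian is needed]
The WBCQ involves only limiting subgradients. One might therefore hope to weaken (H2) to
\begin{equation}\label{weakH}
\mu\ne0,\quad\zeta\in\partial\langle\mu,h\rangle(x)\quad\Longrightarrow\quad G(x)^T\zeta\ne0 .
\end{equation}
This is not possible. On $[-1,1]$ take $x=(a,b)\in\mathbb C^2$, $u\in\R$ and $y\in\mathbb C$. Minimize $\frac12\int_{-1}^1 u^2dt$ subject to
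\begin{gather*}
\dot a=1+\ii u,\qquad\dot b=y,\qquad0=b^2/|b|-a,\\
x(-1)=(-1-\ii,\sqrt2e^{5\pi\ii/8}),\qquad\im a(1)=-1,
\end{gather*}
where $b^2/|b|:=0$ at $b=0$. For $b\ne0$ the Jacobian of $b^2/|b|$ has singular values $1$ and $2$. For $\mu\neq0$ the function $\langle\mu,b^2/|b|\rangle$ is even, positively homogeneous and somewhere negative, so it has no Fr\'echet subgradient at $0$. Hence \eqref{weakH} holds everywhere.

Let $a_*(t)=t-\ii|t|$. Let $b_*(t)=\sqrt2|t|e^{5\pi\ii/8}$ for $t\le0$, and $b_*(t)=\sqrt2\,te^{-\pi\ii/8}$ for $t\ge0$. This process has $u_*=-\operatorname{sgn}t$ and cost $1$. An admissible process with $\im a(0)\ge0$ has cost at least $1$, by the Cauchy--Schwarz inequality. If $\im a(0)<0$, then $a$ passes below the origin. Its argument then moves from $5\pi/4$ to $7\pi/4$, and $b(1)=\sqrt2e^{7\pi\ii/8}=-b_*(1)$. So $x_*$ is a strong local minimum.

Condition (v) gives $\im p_a=\lambda_0u_*$. Since $p$ is continuous, $\lambda_0=0$ and $\im p_a=0$. By (ii), $p_b=0$. Near $x_*(1)$ the feasible terminal points form a smooth curve parametrized by $\operatorname{Re}a$. So (iii) gives $p(1)=0$, contrary to (i).
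\end{example}

\begin{example}[A cost nonlinear in $y$]
A running cost that is affine in $y$, with coefficients locally Lipschitz in $x$ alone, can be absorbed into an additional state. A quadratic one cannot be admitted. Minimize $\frac12\int_{-1}^1(u^2+y^2)\,dt$ for scalar $a,b,u,y$ subject to
\[
\dot a=u,\quad\dot b=y,\quad0=b-\sqrt3\max\{a,0\},\quad a(-1)=-1,\quad a(1)=\tfrac12.
\]
The minimizer runs along a broken line at unit speed, so $(u_*,y_*)$ jumps at $t=0$. Stationarity in $(u,y)$ gives $p=\lambda_0(u_*,y_*)$. No nonzero pair $(\lambda_0,p)$ with continuous $p$ satisfies this.
\end{example}

\appendix
\section{Appendix: Proof of Theorem \ref{main}}

Statements involving $u_*(t)$ are meant for almost every $t$.

\subsection*{Step 1. Reduction to a compact set of controls}

Let $\Sigma_0$ be the closed set of nonregular points of $\Sigma$. With $d(z,\emptyset)=\infty$, put
\begin{align*}
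Q_j&:=\{z\in\Sigma:|z|\le j,\ d(z,\Sigma_0)\ge1/j\},\\
U_j(t)&:=\{u:(x_*(t),u)\in Q_j,\ |u-u_*(t)|\le R(t)-1/j\}.
\end{align*}
The sets $U_j(t)$ are compact and measurable in $t$. They increase to the set of controls in (v). For large $j$ we have $D\subseteq Q_j$ and $u_*(t)\in U_j(t)$. We shall prove the following.

\medskip
\noindent{\bf Claim.} \emph{For each large $j$ there are a Lipschitz arc $p$ and $\lambda_0\ge0$, with $\lambda_0+\|p\|_\infty>0$, that satisfy {\rm(ii)--(iv)} and the inequality in {\rm(v)} for all $u\in U_j(t)$.}
\medskip

The Claim implies the theorem. The conditions are invariant under positive scaling of $(\lambda_0,p)$, so we may normalize $\lambda_0^j+\|p^j\|_\infty=1$. By Lemma \ref{bound}, $|\dot p^j|\le C_0$. Along a subsequence, $\lambda_0^j\to\lambda_0$, $p^j\to p$ uniformly, and $\dot p^j\to\dot p$ weakly$^*$. Conditions (ii), (iii) and (v) hold in the limit. So does (iv), by Lemma \ref{bound} and Proposition \ref{mazur}. If $\lambda_0>0$, rescale it to $1$. If $\lambda_0=0$, then $\|p\|_\infty=1$ and $|\dot p|\le C_0|p|$, so $p$ never vanishes. This proves (i).

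Under the assumptions of the last assertion of the theorem, \eqref{nondeg} shows that all generalized Jacobians of $(h,g)$ at $x_*(t_1)$ have full row rank. If $\lambda_0=0$, then (iii) gives $-p(t_1)\in N_X(x_*(t_1))$, so $p(t_1)$ has the form $A^T\nu+\nabla g^T\nu'$. By (ii) and \eqref{nondeg}, $p(t_1)=0$, which contradicts (i).

From now on $j$ is fixed. Choose $\kappa\ge1$ and $0<\eta\le1/(2j)$ such that \eqref{eb} holds on $Q_j+3\eta\bar B$. Define
\begin{gather*}
V(t):=U_j(t)+2\eta\bar B,\qquad b(t,u):=\max\{d(u,U_j(t))-\eta,0\},\\
e(t,x,u):=2\kappa\,d_\Sigma(x,u)+b(t,u).
\end{gather*}
Every $u\in V(t)$ satisfies $|u-u_*(t)|\le R(t)$. A \emph{control} now means a measurable selection of $V$.

\begin{lemma}\label{descent}
Let $|x-x_*(t)|\le\eta/\kappa$, $u\in V(t)$ and $(x,u)\notin\Sigma$. Then there is $u'\in V(t)$, $u'\ne u$, with $e(t,x,u)-e(t,x,u')\ge\frac13|u-u'|$.
\end{lemma}

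\begin{proof}
Let $u_1$ be a point of $\Sigma(x)$ nearest to $u$. Then $|u-u_1|\le\kappa d_\Sigma(x,u)$ by \eqref{eb}. Since $b(t,\cdot)$ is $1$-Lipschitz,
\[
e(t,x,u)\ge2|u-u_1|+b(t,u)\ge|u-u_1|+b(t,u_1)=|u-u_1|+e(t,x,u_1).
\]
If $u_1\in V(t)$, take $u'=u_1$. Otherwise $b(t,u_1)>\eta$, so $e(t,x,u)>\eta$. Choose $u_2\in U_j(t)$ with $|u-u_2|\le2\eta$. By \eqref{eb} there is $u'\in\Sigma(x)$ with $|u'-u_2|\le\kappa|x-x_*(t)|\le\eta$. Then $u'\in V(t)$, $e(t,x,u')=0$ and $|u-u'|\le3\eta$.
\end{proof}

\subsection*{Step 2. Smoothing and stability of trajectories}

All points $(x,u)$ used below lie in a fixed ball. Let $L$ be a bound and a Lipschitz constant for $F,\phi,G,h$ on that ball. The letter $C$ denotes constants that do not depend on the controls, on the initial points, or on the parameters $\delta$, $\epsilon$, $k$ introduced below.

There are $\sigma\in(0,1)$ and $c_0>0$ such that, with $\cJ(t):=\co\partial^Ch(\bar B(x_*(t),2\sigma))$,
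\begin{equation}\label{inv}
|AG'\theta|\ge c_0|\theta|\quad\text{for all $t$, }\ \theta\in\R^m,\ A\in\cJ(t),\ |G'-G(x_*(t))|\le2L\sigma .
\end{equation}
Otherwise, let $\sigma$ and $c_0$ tend to $0$ and extract convergent subsequences. As $\partial^Ch$ is upper semicontinuous with compact convex values, the limit contradicts (H2).

For $0<\delta\le\sigma$, let $h^\delta$ and $G^\delta$ be the convolutions of $h$ and $G$ with one smooth probability density supported in $\delta\bar B$. Put $h^0=h$ and $G^0=G$. Then $|h^\delta-h|\le L\delta$ and $|G^\delta-G|\le L\delta$. For $\delta>0$,
\begin{equation}\label{moll}
(\nabla h^\delta,\nabla G_1^\delta,\dots,\nabla G_m^\delta)(x)\in\co\partial^C(h,G)(\bar B(x,\delta)).
\end{equation}
By \eqref{inv}, for $\delta>0$ the matrix
\[
P^\delta:=I-G^\delta(\nabla h^\delta G^\delta)^{-1}\nabla h^\delta
\]
is defined and smooth on the balls $\bar B(x_*(t),\sigma)$, and $|P^\delta|\le C$ there.

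Let $\delta\in[0,\sigma]$. A \emph{$\delta$-trajectory} for a control $u$ is an absolutely continuous function $x$ on an interval $[t_0,\tau]$ such that $|x-x_*|\le\sigma$, the function $h^\delta(x(\cdot))$ is constant, and $\dot x=\phi(x,u)+G^\delta(x)y$ for some measurable $y$. For $\delta>0$, these are exactly the solutions of $\dot x=P^\delta(x)\phi(x,u)$ with $|x-x_*|\le\sigma$. The arc $x_*$ is a $0$-trajectory for $u_*$.

For pairs $\omega=(\xi,u)$ consisting of a point and a control, put $\rho(\omega,\omega'):=|\xi-\xi'|+\|u-u'\|_1$. Let $\omega_*:=(x_*(t_0),u_*)$.

\begin{lemma}\label{stab}
{\rm(a)} Every $\delta$-trajectory has $|y|\le C$ a.e. If $x$ is a $\delta$-trajectory for $u$ and $x'$ is a $\delta'$-trajectory for $u'$ on the same interval, then
\begin{equation}\label{est}
\|x-x'\|_\infty\le C\big(|x(t_0)-x'(t_0)|+\|u-u'\|_1+\delta+\delta'\big).
\end{equation}

{\rm(b)} There is $r>0$ such that, if $0\le\delta\le r$ and $\rho((\xi,u),\omega_*)\le r$, then $u$ has exactly one $\delta$-trajectory on $[t_0,t_1]$ starting at $\xi$. It satisfies $|x-x_*|\le\sigma/2$.
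\end{lemma}

\begin{proof}
(a) For almost every $t$ there is $A\in\cJ(t)$ with $A\dot x(t)=0$. For $\delta>0$, take $A=\nabla h^\delta(x(t))$. For $\delta=0$, apply the mean value theorem to $h(x(s))-h(x(t))=0$, divide by $s-t$, and let $s\to t$, using the compactness of $\cJ(t)$. By \eqref{inv}, $c_0|y|\le|A\phi(x,u)|$. Thus $y$, $\dot x$ and $\frac{d}{dt}G(x(t))$ are bounded by $C$.

Put
\[
\theta(t):=\int_{t_0}^t(y-y')\,ds,\qquad z:=x-x'-G(x)\theta,\qquad d_0:=|x(t_0)-x'(t_0)|+\delta+\delta'.
\]
Then
\[
\dot z=\phi(x,u)-\phi(x',u')+(G^\delta(x)-G(x))y+(G(x)-G^{\delta'}(x'))y'-\Big(\frac{d}{dt}G(x)\Big)\theta,
\]
and hence
\[
|\dot z|\le C(|z|+|\theta|+|u-u'|+d_0).
\]
Since $h^\delta(x)$ and $h^{\delta'}(x')$ are constant, $|h(x(t))-h(x'(t))|\le Cd_0$ for all $t$. By the mean value theorem,
\[
h(x(t))-h(x'(t))=Az(t)+AG(x(t))\theta(t)\quad\text{for some }A\in\cJ(t).
\]
So \eqref{inv} gives $|\theta|\le C(|z|+d_0)$. Gronwall's inequality for $z$ now yields \eqref{est}.

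(b) Choose $r\le\sigma/2$ with $2Cr\le\sigma/2$, where $C$ is the constant in \eqref{est}. For $\delta>0$, compare the local solution of $\dot x=P^\delta(x)\phi(x,u)$, $x(t_0)=\xi$, with $x_*$. By \eqref{est} it stays within $\sigma/2$ of $x_*$, so it extends to $[t_0,t_1]$. By \eqref{est} again, these solutions converge uniformly as $\delta\downarrow0$. The corresponding functions $y$ have a weak$^*$ cluster point, so the limit is a $0$-trajectory. Uniqueness follows from \eqref{est} for $\delta=0$, and from the smoothness of $P^\delta$ for $\delta>0$.
\end{proof}

\subsection*{Step 3. The endpoint conditions}

Put
\[
W_0:=\rge G(x_*(t_0)),\qquad W_1:=\rge G(x_*(t_1))+\rge\nabla g(x_*(t_1))^T.
\]
There is $\sigma_1>0$ with the following two properties.
\begin{itemize}
\item[(I$_0$)] Two points of $h^{-1}(0)\cap\bar B(x_*(t_0),\sigma_1)$ whose difference lies in $W_0$ are equal.
\item[(I$_1$)] Two points of $X\cap\bar B(x_*(t_1),\sigma_1)$ whose difference lies in $W_1$ are equal.
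\end{itemize}
Suppose that (I$_1$) fails for every $\sigma_1$. Then normalized differences converge to a unit vector $d=G\theta+\nabla g^T\nu$, with all data evaluated at $x_*(t_1)$. By the mean value theorem, $\nabla g\,d=0$ and $Ad=0$ for some $A\in\partial^Ch$. Since $\nabla g\,G=0$, the first equation gives $\nabla g^T\nu=0$. The second equation and (H2) then give $\theta=0$, a contradiction. The proof of (I$_0$) is the same without $g$.

Let $J_*:=J(x_*,u_*)$ and $\gamma_*:=(x_*(t_0),x_*(t_1),\int_{t_0}^{t_1} F(x_*,u_*)\,dt)$. Define
\begin{gather*}
Y:=\{(s_0,s_1,z):(s_0,s_1)\in S_X,\ |s_i-x_*(t_i)|\le\sigma_1\ (i=0,1),\ f(s_0,s_1)+z\le J_*\},\\
\tilde Y:=Y+(W_0\times W_1\times\{0\}),\qquad\ell:=d_{\tilde Y}.
\end{gather*}
The set $\tilde Y$ is closed, because $(s_0,s_1)$ ranges over a compact set. The function $\ell$ is constant along $W_0\times W_1\times\{0\}$ and nondecreasing in $z$. So at every point,
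\begin{equation}\label{perp}
(\zeta_0,\zeta_1,\lambda)\in\partial\ell\quad\Longrightarrow\quad\zeta_0\perp W_0,\quad\zeta_1\perp W_1,\quad\lambda\ge0.
\end{equation}
We also have
\begin{equation}\label{trans}
(\zeta_0,\zeta_1,\lambda)\in\partial\ell(\gamma_*)\quad\Longrightarrow\quad(\zeta_0,\zeta_1)\in(\lambda\partial f+N_{S_X})(x_*(t_0),x_*(t_1)).
\end{equation}
Indeed, such a vector is a limit of Fr\'echet normals to $\tilde Y$ at points $\gamma_i+w_i\to\gamma_*$, where $\gamma_i\in Y$ and $w_i\in W_0\times W_1\times\{0\}$. By translation invariance, these are Fr\'echet normals to $\tilde Y$ at $\gamma_i$, and hence to $Y$ at $\gamma_i$. By compactness, (I$_0$) and (I$_1$), we have $\gamma_i\to\gamma_*$. So the vector belongs to $N_Y(\gamma_*)$. Near $\gamma_*$, the set $Y$ is the intersection of $S_X\times\R$ and $\{f+z\le J_*\}$. Normals to the latter set have the form $\lambda(\zeta,1)$ with $\lambda\ge0$ and $\zeta\in\partial f$. The intersection rule therefore applies and gives \eqref{trans}.

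\subsection*{Step 4. Approximate minimizers}

Let $\cM$ be the complete metric space of pairs $\omega=(\xi,u)$ with $\rho(\omega,\omega_*)\le r$. Fix a small $\epsilon\in(0,1)$. For $\delta\in[0,r]$ and $\omega\in\cM$, let $x$ be the $\delta$-trajectory given by Lemma \ref{stab}. Put
\begin{align*}
\gamma^\delta(\omega)&:=\Big(x(t_0),\ x(t_1),\ \epsilon^2+\int_{t_0}^{t_1}F(x,u)\,dt\Big),\\
\Psi^\delta(\omega)&:=\ell(\gamma^\delta(\omega))+\int_{t_0}^{t_1}e(t,x,u)\,dt+K|h^\delta(\xi)|,\\
\Pi^\delta(\omega)&:=\ell(\gamma^\delta(\omega))+\int_{t_0}^{t_1}d_\Sigma(x,u)\,dt .
\end{align*}
The constant $K$ is chosen as follows. When $(\delta,\omega)$ is replaced by $(0,\omega')$, both $\Pi$ and the sum of the first two terms of $\Psi$ change by at most $C_1(\rho(\omega,\omega')+\delta)$, by \eqref{est}. Here $C_1$ does not depend on $\epsilon$. By (H2), there is $C_2>0$ with $d(\xi,h^{-1}(0))\le C_2|h(\xi)|$ near $x_*(t_0)$. We take $K:=(C_1+2)C_2$.

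We have $\Psi^0\ge0$ and $\Psi^0(\omega_*)\le\epsilon^2$. Ekeland's principle gives $\bar\omega=(\bar\xi,\bar u)$ with $\rho(\bar\omega,\omega_*)\le\epsilon$ that minimizes $\Psi^0+\epsilon\rho(\cdot,\bar\omega)$ on $\cM$. For small $\epsilon$ we have $h(\bar\xi)=0$. Otherwise, replacing $\bar\xi$ by a nearest point of $h^{-1}(0)$ would keep the pair in $\cM$ and lower this functional by at least $C_2|h(\bar\xi)|$.

Next, $\Pi^0(\bar\omega)>0$ for small $\epsilon$. Suppose that $\Pi^0(\bar\omega)=0$, and let $\bar x$ be the $0$-trajectory of $\bar\omega$. Then $h(\bar x)\equiv0$, $(\bar x,\bar u)\in\Sigma$ a.e., and $\gamma^0(\bar\omega)\in\tilde Y$. So there is $(s_0,s_1)\in S_X$ with $|s_i-x_*(t_i)|\le\sigma_1$, $\bar x(t_i)-s_i\in W_i$ and
\[
f(s_0,s_1)+\int_{t_0}^{t_1}F(\bar x,\bar u)\,dt\le J_*-\epsilon^2.
\]
Since $\|\bar x-x_*\|_\infty\le C\epsilon$, property (I$_0$) gives $\bar x(t_0)=s_0$. In particular $g(\bar x(t_0))=0$. By (H3), $\frac{d}{dt}g(\bar x)=\Lambda g(\bar x)$, so $g(\bar x)\equiv0$. Now (I$_1$) gives $\bar x(t_1)=s_1$. We have found an admissible process with cost below $J_*$, and it satisfies \eqref{loc} when $\epsilon$ is small. This is a contradiction.

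Since $|\Psi^\delta-\Psi^0|\le C\delta$ on $\cM$, the pair $\bar\omega$ minimizes $\Psi^\delta+\epsilon\rho(\cdot,\bar\omega)$ up to an error $2C\delta$. A second application of Ekeland's principle gives $\tilde\omega$ with $\rho(\tilde\omega,\bar\omega)\le2C\delta/\epsilon$ that minimizes
\[
\Psi^\delta+\epsilon\rho(\cdot,\bar\omega)+\epsilon\rho(\cdot,\tilde\omega)
\]
on $\cM$. We choose $\delta\in(0,\epsilon]$ so small that $\rho(\tilde\omega,\bar\omega)\le\epsilon$ and $\Pi^\delta(\tilde\omega)>0$.

Carry this out for a sequence $\epsilon_k\downarrow0$. Denote the resulting objects by $\delta_k$, $\bar\omega_k=(\bar\xi_k,\bar u_k)$ and $\tilde\omega_k=(\xi_k,u_k)$. Write $h^k,G^k,P^k$ for the smoothed data. Let $x_k$ be the $\delta_k$-trajectory of $\tilde\omega_k$, let $y_k$ be its algebraic variable, and put $\gamma_k:=\gamma^{\delta_k}(\tilde\omega_k)$. Then
\begin{equation}\label{pos}
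\ell(\gamma_k)+\int_{t_0}^{t_1}d_\Sigma(x_k,u_k)\,dt>0.
\end{equation}
Along a subsequence, $u_k\to u_*$ a.e., $x_k\to x_*$ uniformly, and $\gamma_k\to\gamma_*$. Moreover $y_k\to y_*$ weakly$^*$. Indeed, the $y_k$ are bounded, every weak$^*$ cluster point $y$ satisfies $G(x_*)y=G(x_*)y_*$, and $G(x_*(t))$ is injective by (H2).

\subsection*{Step 5. Necessary conditions for the smoothed problems}

Let $e_k(t,x,u):=e(t,x,u)+\epsilon_k|u-\bar u_k(t)|+\epsilon_k|u-u_k(t)|$. Introduce states $z_1,z_2,z_3$ that vanish at $t_0$, and consider the inclusion
\[
(\dot x,\dot z_1,\dot z_2,\dot z_3)\in\big\{\big(P^k(x)\phi(x,u),\,F(x,u),\,e_k(t,x,u),\,u\big):u\in V(t)\big\}
\]
with the cost
\[
\ell(x(t_0),x(t_1),z_1(t_1)+\epsilon_k^2)+z_2(t_1)+K|h^k(x(t_0))|+\epsilon_k|x(t_0)-\bar\xi_k|+\epsilon_k|x(t_0)-\xi_k| .
\]
Because $\dot z_3=u$, the arc generated by $\tilde\omega_k$ is a $W^{1,1}$ local minimizer for large $k$. Proposition \ref{EL} applies, with a Lipschitz constant that depends on $k$.

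The right-hand side does not depend on $z_1,z_2,z_3$, so their adjoint variables are constant. By transversality they equal $-\lambda_k$, $-1$ and $0$, where for some $(\zeta_0^k,\zeta_1^k,\lambda_k)\in\partial\ell(\gamma_k)$ the adjoint arc $q_k$ of $x$ satisfies
\begin{equation}\label{tk}
q_k(t_0)\in\zeta_0^k+\rge\nabla h^k(\xi_k)^T+2\epsilon_k\bar B,\qquad q_k(t_1)=-\zeta_1^k.
\end{equation}
The graph of the right-hand side is the graph of a Lipschitz function of $(x,u)$, intersected with $\{u\in V(t)\}$. The scalarization formula for coderivatives and the intersection rule therefore give, almost everywhere,
\begin{equation}\label{ek}
\dot q_k\in\co\big\{\beta:(\beta,0)\in\partial\{\lambda_kF-\langle q_k,P^k\phi\rangle+e_k\}(x_k,u_k)+\{0\}\times N_{V(t)}(u_k)\big\}.
\end{equation}
Here and below, subdifferentials are taken in $(x,u)$ with $t$ fixed.

Inclusion \eqref{ek} contains second derivatives of $h^k$, which need not stay bounded. We remove them by a change of the adjoint variable. Put $A_k:=\nabla h^k(x_k)$, $B_{k,i}:=\nabla G_i^k(x_k)$ and
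\[
\nu_k:=(A_kG^k(x_k))^{-T}G^k(x_k)^Tq_k,\qquad p_k:=P^k(x_k)^Tq_k=q_k-A_k^T\nu_k.
\]
The functions $\nu_k$ and $p_k$ are absolutely continuous, and
\begin{equation}\label{ok}
G^k(x_k(t))^Tp_k(t)=0\quad\text{for all }t.
\end{equation}
The maximum condition of Proposition \ref{EL} says that, for almost every $t$,
\begin{equation}\label{wk}
u_k(t)\ \text{ maximizes }\ \langle p_k,\phi(x_k,\cdot)\rangle-\lambda_kF(x_k,\cdot)-e_k(t,x_k,\cdot)\ \text{ over }V(t).
\end{equation}

Fix $t$ and write
\[
\langle q_k,P^k(x)\phi(x,u)\rangle=\langle p_k,\phi(x,u)\rangle+\langle q_k,(P^k(x)-P^k(x_k))\phi(x,u)\rangle .
\]
In the last term, a smooth factor that vanishes at $x_k$ multiplies a Lipschitz factor. So this term is strictly differentiable at $(x_k,u_k)$. Its gradient is $(\nabla\vartheta(x_k),0)$, where $\vartheta(x):=\langle q_k,P^k(x)\bar\phi\rangle$ and $\bar\phi:=\phi(x_k,u_k)$. We have $P^k(x)\bar\phi=\bar\phi+G^k(x)\hat y(x)$ for a smooth function $\hat y$ with $\hat y(x_k)=y_k$. Since $\nabla h^kP^k\equiv0$,
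\[
\vartheta(x)=\big\langle q_k-\nabla h^k(x)^T\nu_k,\ \bar\phi+G^k(x)\hat y(x)\big\rangle .
\]
Differentiate at $x_k$. The term containing $\nabla\hat y$ vanishes by \eqref{ok}. The Hessians of $h^k$ are symmetric, so $\nabla^2\langle\nu_k,h^k\rangle(x_k)\dot x_k=\dot A_k^T\nu_k$. Hence
\[
\nabla\vartheta(x_k)=-\dot A_k^T\nu_k+\sum_iy_{k,i}B_{k,i}^Tp_k.
\]
Insert this into \eqref{ek} and use $\dot p_k=\dot q_k-\dot A_k^T\nu_k-A_k^T\dot\nu_k$. The terms $\dot A_k^T\nu_k$ cancel, and we obtain
\begin{equation}\label{pk}
\dot p_k\in\co\cA_k(t)-\sum_iy_{k,i}B_{k,i}^Tp_k-A_k^T\dot\nu_k,
\end{equation}
where
\[
\cA_k(t):=\big\{\alpha:(\alpha,0)\in\partial\{\lambda_kF-\langle p_k,\phi\rangle\}(x_k,u_k)+\partial e_k(t,x_k,u_k)+\{0\}\times N_{V(t)}(u_k)\big\}.
\]
Every $\alpha\in\cA_k(t)$ satisfies $|\alpha|\le L(|p_k|+1)+2\kappa$.

Differentiating \eqref{ok} shows that $w=\dot p_k$ solves
\begin{equation}\label{ck}
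\langle w,G_i^k(x_k)\rangle+\langle p_k,B_{k,i}\dot x_k\rangle=0,\qquad i=1,\dots,m.
\end{equation}
By \eqref{inv}, for each $\alpha\in\R^n$ there is exactly one $\mu$ for which
\[
w_k(t,\alpha):=\alpha-\sum_iy_{k,i}B_{k,i}^Tp_k+A_k^T\mu
\]
solves \eqref{ck}. This $\mu$ is affine in $\alpha$, and $|\mu|\le C(|\alpha|+|p_k|)$. Thus \eqref{pk} yields
\begin{equation}\label{fin}
\dot p_k(t)\in\co\{w_k(t,\alpha):\alpha\in\cA_k(t)\},\qquad|\dot p_k|\le C(|p_k|+1)\quad\text{a.e.}
\end{equation}

\subsection*{Step 6. Passage to the limit}

By \eqref{tk}, $|p_k(t_1)|\le C$. By \eqref{fin} and Gronwall's inequality, the $p_k$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $p_k\to p$ uniformly, $\dot p_k\to\dot p$ weakly$^*$, and
\[
(\zeta_0^k,\zeta_1^k,\lambda_k)\to(\zeta_0,\zeta_1,\lambda_0)\in\partial\ell(\gamma_*).
\]

\emph{Conditions {\rm(ii)} and {\rm(iii)}.} By \eqref{perp}, $G^k(x_k(t_i))^T\zeta_i^k\to0$ for $i=0,1$. Therefore $P^k(x_k(t_i))^T\zeta_i^k\to\zeta_i$. Since $(P^k)^T(\nabla h^k)^T=0$ and $|P^k|\le C$, relation \eqref{tk} gives $p(t_0)=\zeta_0$ and $p(t_1)=-\zeta_1$. Now (iii) follows from \eqref{trans}, and (ii) follows from \eqref{ok} and \eqref{perp}.

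\emph{Condition {\rm(iv)}.} Fix $t$ such that $(x_*(t),u_*(t))\in D$, $u_k(t)\to u_*(t)$, and the relations of Step 5 hold for all $k$. For large $k$ we have $|u_k(t)-u_*(t)|<\eta$. Then $u_k(t)$ is interior to $V(t)$, and $b(t,\cdot)$ vanishes near $u_k(t)$. So
\[
N_{V(t)}(u_k)=\{0\},\qquad\partial e_k(t,x_k,u_k)\subseteq2\kappa\,\partial d_\Sigma(x_k,u_k)+2\epsilon_k\bar B.
\]
Together with \eqref{pert}, this shows that every cluster point of a sequence $\alpha_k\in\cA_k(t)$ lies in $\cA(x_*(t),u_*(t),p(t),\lambda_0)$. By \eqref{moll}, every cluster point of $(A_k,B_{k,1},\dots,B_{k,m})(t)$ lies in $\partial^C(h,G)(x_*(t))$. We also have $A_k\dot x_k=0$ and \eqref{ck}, and all quantities involved are bounded. Hence every cluster point of $(y_k(t),w_k(t,\alpha_k))$ lies in the compact set $\cE(x_*(t),u_*(t),p(t),\lambda_0)$. By \eqref{fin}, the distance from $(y_k(t),\dot p_k(t))$ to the convex hull of this set tends to $0$. Proposition \ref{mazur} gives (iv).

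\emph{Condition {\rm(v)} on $U_j(t)$.} For $u\in U_j(t)$ we have $e(t,x_*(t),u)=0$, so $e_k(t,x_k(t),u)\to0$. Since $e_k\ge0$, letting $k\to\infty$ in \eqref{wk} gives the inequality in (v).

\emph{Nontriviality.} If $\ell(\gamma_k)>0$ for infinitely many $k$, then the corresponding vectors $(\zeta_0^k,\zeta_1^k,\lambda_k)$ have norm one. So $|(p(t_0),p(t_1),\lambda_0)|=1$. Otherwise, by \eqref{pos}, for each large $k$ there is a time $t$ at which \eqref{wk} holds and $(x_k(t),u_k(t))\notin\Sigma$. Let $u'$ be given by Lemma \ref{descent} for this point. By \eqref{wk},
\[
\tfrac13|u_k-u'|\le e(t,x_k,u_k)-e(t,x_k,u')\le\big(L|p_k(t)|+L\lambda_k+2\epsilon_k\big)|u_k-u'| .
\]
Divide by $|u_k-u'|$ and let $k\to\infty$. We get $\|p\|_\infty+\lambda_0\ge1/(3L)$.

This proves the Claim, and with it Theorem \ref{main}. \hfill$\square$

\end{document}
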